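\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\aconv}{aconv}

\title{Trading Margin for Time in Learning Neural Networks}
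\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that $n$ points in $\R^d$ are separated by a neural network with normalized margin $\gamma$. We study how the time needed to find a separating network depends on the margin that one is willing to accept. For every constant depth, every Lipschitz activation and every $\alpha\in(0,1]$, we give an algorithm that finds a network of the same depth with margin $\exp(-\gamma^{-\alpha})/\poly(d)$ in time $\poly(n,d)\exp(\Ot(\gamma^{-(2-\alpha)}))$. Its hidden layers are drawn at random without looking at the data, and its output layer is trained by boosting. We then show that the exponent $2-\alpha$ cannot be improved for any $\alpha\in(0,1)$. For two-layer networks this follows from the exponential hardness of Ring-LWE. For deeper networks it follows from a sparse variant of LWE.
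\end{abstract}

\section{Introduction}

Fitting a neural network to separable data is a search for a function with positive margin. Given pairs $\{(x_i,y_i)\}_{i=1}^n$ with $\|x_i\|_2\le1$ and $y_i\in\{-1,1\}$, and an $m$-layer network $f$ whose neurons in layer $l$ have incoming weights of norm at most $B_l$, the (normalized) margin of $f$ is
\begin{align}\label{eqn:margin}
\min_{i}\ \frac{y_if(x_i)}{B_1B_2\cdots B_m}.
\end{align}
A small margin thus means that large weights, or many neurons, were spent on fitting the data.

Assume that some network has margin $\gamma$. \citet{zlwj} showed that a network with margin $\Omega(\gamma)$ can then be found by random initialization and boosting. In the normalization~\eqref{eqn:margin}, their BoostNet algorithm takes time $\poly(n,d)\exp(\Ot(\gamma^{-2(m-1)}))$. They also showed, under a cryptographic assumption, that $\poly(d,1/\gamma)$ time is impossible. Their first algorithm for halfspaces contains a further idea: it draws the initial weights from a sphere much larger than the one that contains the target, and so pays in norm for a saving in time.

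This exchange is familiar from practice, where networks are made larger than necessary so that they become easier to train \citep{livni}. In this paper, we ask how much time it can buy. If we accept a margin of $e^{-k}$ in place of $\gamma$, what does training cost?

\subsection{Our contributions}

Up to logarithmic factors, and under the hardness assumptions described below, the answer for $k\le 1/\gamma$ is
\begin{align}\label{eqn:law}
\log(\text{time})\times\log(1/\text{margin})\ \approx\ 1/\gamma^2 .
\end{align}

Our first result, Theorem~\ref{thm:main}, is an algorithm that attains~\eqref{eqn:law} at every constant depth and for every Lipschitz activation. It outputs a network with the same number of layers as the target and, for the usual activations, with the same activation. The power of $1/\gamma$ in the exponent does not grow with the depth. The algorithm generalizes from $\exp(\Ot(k))\poly(1/\epsilon)$ examples, so it also exchanges data for time along the same curve.

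Our second result, Theorem~\ref{thm:hard}, shows that no algorithm does better on two-layer networks, unless Ring-LWE in dimension $N$ can be solved in time $\exp(N^{1-\Omega(1)})$. The hard data sets are separated by a single sine neuron, while the algorithm may use any number of neurons and any activation. The reduction loses only logarithmic factors, along the whole curve. For two-layer $\tanh$ networks with weights of norm $B$, we obtain the same law with $B^2$ on the right-hand side (Corollary~\ref{cor:exponent}). Proposition~\ref{prop:deep-hard} extends the lower bound to every depth, under a less standard assumption.

The two-layer case of the algorithm rests on a short Gaussian calculation. Most of the work goes into carrying it through further layers, and into the reduction from Ring-LWE.

\subsection{Related Work}

\subsubsection{Algorithms}
For halfspaces with a sigmoid transfer function of slope $L$, \citet{sst} contrast two methods. Exhaustive search takes time $\exp(\Ot(L^2))$ and few examples. The kernel method of \citet{sss} takes $\exp(\Ot(L))$ time and examples. They ask for natural problems in which such an exchange can be proved. Kernel methods were extended to networks by \citet{zlj} and \citet{gkkt}. The latter obtain the exponent $O(1/\gamma)$ for two-layer ReLU networks, but their polynomial degrees multiply from one layer to the next. \citet{ckls} obtain an exponent linear in the inverse accuracy at any constant depth, which however grows polynomially with the width of the first layer. Our bounds do not depend on the width of the target. For decision lists, \citet{ks} and \citet{stt} trade time against examples by trading the degree of a polynomial against its weight. Proposition~\ref{prop:rep} plays that role here.

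\subsubsection{Hardness}
\citet{wp} prove that the minimum norm of a separating two-layer ReLU network is NP-hard to approximate within a factor $\sqrt{84/83}$; see also \citet{cmm}. Under forms of the exponential time hypothesis, \citet{dkm} and \citet{gkmr} obtain nearly quadratic exponents when the output is a halfspace or a network of prescribed size. Cryptographic assumptions exclude polynomial time for arbitrary outputs \citep{zlwj,dv}, and \citet{szb} derive the hardness of a periodic neuron from lattice problems. These results do not say how the exponent varies with the margin of the output.

\subsubsection{Techniques}
Our algorithm builds on random features \citep{rr}, multilevel Monte Carlo \citep{giles} and its use for nested expectations \citep{sw}, the Poisson estimator of an exponential \citep{bprf}, and Richardson extrapolation. Packing several sums into one is a standard device for threshold circuits \citep{beigel}. Our reduction hides a label in a random combination of noisy equations, as in the encryption scheme of \citet{regev}, and it uses modulus switching \citep{bv}.

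\section{Preliminaries}

Let $\X$ be the Euclidean unit ball of $\R^d$. An \emph{activation} is a $1$-Lipschitz function $\sigma$ with $|\sigma(t)|\le\max\{1,|t|\}$. Given bounds $B_1,\dots,B_m\ge1$, define
\begin{align*}
\nn_1&:=\{x\mapsto\langle w,x\rangle+b:\ \|w\|_2+|b|\le B_1\},\\
\nn_{l+1}&:=\Big\{b+\sum_j w_j\,\sigma\circ f_j:\ f_j\in\nn_l,\ \|w\|_1+|b|\le B_{l+1}\Big\},
\end{align*}
where the sums have any finite length. These are the Euclidean classes of \citet{zlwj}, with biases and with a separate bound for each layer. A data set is \emph{$\gamma$-separable} if some $f\in\nn_m$ has margin~\eqref{eqn:margin} at least $\gamma$, and a distribution is $\gamma$-separable if one such $f$ works almost surely. We take $\gamma\le1/2$. An algorithm is given $\sigma$, $\gamma$ and the bounds $B_l$. The network that it outputs has its own bounds, which normalize its margin.

Write $W_l:=B_1\cdots B_l$ and $\G_l:=\nn_l/W_l$. Functions in $\G_l$ map $\X$ into $[-1,1]$. Let $\clip$ be the projection onto $[-1,1]$, and let $\sigma_l(t):=\sigma(W_l\clip(t))/W_l$, which is $1$-Lipschitz with values in $[-1,1]$. Then
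\begin{align}\label{eqn:recursion}
\G_{l+1}\subseteq\aconv\big(\{1\}\cup\sigma_l\circ\G_l\big),
\end{align}
where $\aconv$ denotes the set of finite linear combinations whose coefficients have $\ell_1$-norm at most one.

We call an activation \emph{universal} if, for every $1$-Lipschitz $\psi:[-1,1]\to[-1,1]$ and every $\eta>0$, one can compute in $\poly(1/\eta)$ time a sum $b+\sum_jc_j\sigma(a_jt+b_j)$ within $\eta$ of $\psi$, with coefficients bounded by $\poly(1/\eta)$. The ReLU is universal by linear interpolation, the ramp, logistic and $\tanh$ functions by summing steep steps, and the sine by Lemma~\ref{lem:fourier}(b).

Throughout, ``within'' refers to the supremum norm. The depth $m\ge2$ is fixed, and all constants may depend on it. The notation $\Ot$ hides a power of $\log(2/\gamma)$ unless stated otherwise. Arithmetic on reals, Gaussian sampling, and the evaluation of $\sigma$ and of its one-dimensional convolutions have unit cost.

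\paragraph{Fourier approximation:}
A bounded function has \emph{bandwidth} $\Omega$ if its Fourier transform is supported in $[-\Omega,\Omega]$. If also $|\psi|\le1$, then Bernstein's inequality bounds its $r$-th derivative by $\Omega^r$.

\begin{lemma}\label{lem:fourier}
Let $\psi:\R\to[-1,1]$ be $1$-Lipschitz and let $j\ge0$.
\begin{enumerate}[(a)]
\item Some function from $\R$ to $[-1,1]$ of bandwidth $O(2^j)$ is within $2^{-j}$ of $\psi$.
\item Extend $\psi|_{[-1,1]}$ by reflection to a $1$-Lipschitz function $\psi^\circ$ of period $4$. Its Fourier coefficients have absolute sum at most $3$. It is within $2^{-j}$ of a real trigonometric polynomial $\sum_{|r|\le R}c_re^{\im\pi rt/2}$ with $R=O(2^j)$ and $|c_r|\le2$.
\end{enumerate}
\end{lemma}
\noindent Both approximations are Jackson's theorem; for (a), convolve with a dilate of the density proportional to $(\sin(t/4)/t)^4$. The absolute sum is at most $1+2/\sqrt3$, by the Cauchy--Schwarz inequality and Parseval's identity for the derivative.

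\paragraph{The Poisson estimator:}
The next lemma estimates $e^{\im\omega\Delta}$ from noisy observations of $\Delta$. With fewer observations the estimator becomes larger, but it stays almost unbiased.

\begin{lemma}\label{lem:poisson}
Let $\mu\ge1$ be an integer. Let $X_1,\dots,X_{6\mu}$ be independent real variables with mean $\Delta$ and $|X_t|\le U$, and let $\omega$ be real with $|\omega\Delta|\le\mu$. Then
\[
Y(\omega):=e^{-\mu}\sum_{r=0}^{6\mu}\frac{\mu^r}{r!}\prod_{t=1}^r\Big(1+\frac{\im\omega X_t}{\mu}\Big)
\]
satisfies $|Y(\omega)|\le(1+\omega^2U^2/\mu^2)^{3\mu}$ and $|\E Y(\omega)-e^{\im\omega\Delta}|\le e^{-\mu}$.
\end{lemma}
\begin{proof}
Each product obeys the first bound, and the Poisson weights sum to at most one. Next, $\E Y(\omega)=e^{-\mu}\sum_{r\le6\mu}z^r/r!$ with $z=\mu+\im\omega\Delta$. Since $|z|\le\sqrt2\mu$, the omitted terms of $e^z$ have absolute sum at most $2^{-6\mu}e^{2\sqrt2\mu}\le1$.
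\end{proof}

\section{Learning Neural Networks}

The algorithm draws many random circuits and combines a few of them. We first describe the circuits, then state what they can represent, and finally give the algorithm.

\subsection{Initialization by random circuits}

All circuits are drawn from one fixed architecture, which we call a template.

\begin{definition}[Template]
A template of height $1$, or \emph{leaf}, consists of an integer $s\ge1$, called its cost, and a list of at most $s+1$ functions $F_i:\R\to[-1,1]$, each $s$-Lipschitz. A template of height $h+1$, or \emph{gate}, consists of templates $\T_0,\dots,\T_b$ of height $h$, multiplicities $M_0,\dots,M_b$, and a function
\[
F:\{-1,1\}^{M_0}\times\dots\times\{-1,1\}^{M_b}\to[-1,1]
\]
that is invariant under permutations within each of these $b+1$ blocks. Its cost is $1+\sum_jM_j\cost(\T_j)$.
\end{definition}

A template $\T$ defines a distribution $P$ on circuits $Z:\X\to\{-1,1\}$. A leaf draws a uniform index $i$ and a vector $G\sim N(0,I_{d+1})$, and computes the value $F=F_i(\langle G,\bar x\rangle)$, where $\bar x:=(x,1)$. A gate draws $M_j$ independent circuits from each $\T_j$ and applies $F$ to their outputs. In both cases the node also draws a uniform sign $\varepsilon$ and a uniform threshold $\tau\in[-2,2]$, and outputs $\varepsilon\sign(F-\tau)$. None of these draws depends on $x$.

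We attach to $\T$ a set $\K(\T)$ of functions from $\X$ to $[-1,1]$. It is the $\aconv$ of the constant $1$ and the following generators.
\begin{itemize}
\item For a leaf of cost $s$: the functions $x\mapsto\E F_i(\langle G,\bar x\rangle)$, where $i$ is fixed and $G$ has any law of density at most $e^s$ with respect to $N(0,I_{d+1})$.
\item For a gate: the functions $x\mapsto\E F$, where the arguments of $F$ are independent signs and those in block $j$ have mean $u_j(x)$, for some $u_j\in\K(\T_j)$.
\end{itemize}
These functions are obtained by reweighting $P$, and the cost bounds the reweighting.

\begin{lemma}\label{lem:realize}
Let $\T$ have cost $s$ and let $u\in\K(\T)$. There is a law $Q\le e^{5s}P$ on the random draws such that $\E_QZ(x)=u(x)$ for all $x\in\X$. Moreover, $Q(|F-\tau|<\eta)\le\eta$ for every leaf of the circuit, every $x$ and every $\eta>0$.
\end{lemma}
\begin{proof}
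The two bounds are preserved by mixing laws and by flipping the sign at the root, so we need only treat the constant and the generators. For the constant, condition $P$ on $\varepsilon=1$ and $\tau<-1$ at the root, an event of probability $1/8$. For a generator, condition on $\varepsilon=1$ and $|\tau|\le1$ at the root, so that $\sign(F-\tau)$ has mean $F$. At a leaf, also fix $i$ and give $G$ the prescribed law. The density is then at most $4(s+1)e^s\le e^{5s}$. At a gate, draw the children independently from the laws given by induction. The density is then at most $4e^{5(s-1)}$. In all cases the threshold of a leaf is, conditionally on its value $F\in[-1,1]$, a mixture of the uniform laws on $[-2,2]$, $[-1,1]$ and $[-2,-1]$. This gives the second bound.
\end{proof}

\subsection{What random circuits represent}

The following proposition is the main step. In its statement and proof, $\Ot$ hides a power of $J+2$.

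\begin{proposition}\label{prop:rep}
For all integers $0\le\kappa\le J$, there are a template $\T$ of height $m-1$ and a number $V\ge1$ with
\[
\cost(\T)=\Ot(2^{2J-\kappa})\qquad\text{and}\qquad\log V=\Ot(2^\kappa),
\]
such that every $g\in\G_m$ is within $2^{-J}$ of $Vu$ for some $u\in\K(\T)$. Every gate has $O(J+1)$ blocks. The template depends only on $(\sigma,B_1,\dots,B_m,J,\kappa)$ and can be computed in time $\exp(\Ot(2^{2J-\kappa}))$.
\end{proposition}

\noindent See Appendix~\ref{app:rep} for the proof. To explain it, write $\gamma=2^{-J}$ and $k=2^\kappa$. At accuracy $\gamma$, a Lipschitz activation has frequencies $\omega$ up to $1/\gamma$. For a neuron in the first layer we have
\[
e^{\im\omega\langle w,x\rangle}=e^{k\|x\|_2^2/2}\;\E\, e^{\im\langle\omega w+\sqrt kG,\,x\rangle}.
\]
A centered Gaussian of variance $k$ imitates the shifted one with probability about $\exp(-\omega^2/k)$, and the price is the factor $e^{k/2}$ in front. This is the exchange~\eqref{eqn:law}.

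In higher layers, the input to a neuron can only be estimated by sampling the neurons below it, and the sampling noise is not Gaussian. Lemma~\ref{lem:poisson} replaces the Gaussian identity: with $\omega^2/k$ bounded observations, the estimator has size $e^{O(k)}$. Applied directly, it would multiply the costs of the layers. We therefore split the input into increments of size $2^{-j}$. Coarse increments are cheap to observe and need many observations, while fine increments are expensive and need few. Each scale then costs about $1/(\gamma^2k)$ and contributes about $k$ to $\log V$.

\subsection{Learning with separable data}

Choose the least $J$ with $2^{-J}\le\gamma/4$, and let $\kappa=\lfloor\log_2k\rfloor$. Take $\T$ and $V$ from Proposition~\ref{prop:rep}, let $s=\cost(\T)$, and set
\begin{align}\label{eqn:params}
\beta:=\frac{\gamma}{8V},\quad \eta:=\frac{\beta}{3s},\quad
T:=\Big\lceil\frac{2e^{10s}}{\beta^{2}}\log\frac{2n+2}{\delta}\Big\rceil,\quad
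R:=\Big\lceil\frac{2\log(n+1)}{\beta^2}\Big\rceil .
\end{align}

We \emph{soften} a circuit $Z$ into a Lipschitz function $\widetilde Z:\X\to[-1,1]$ as follows. At each leaf, replace $\sign(F-\tau)$ by $\clip((F-\tau)/\eta)$. The output of a gate depends only on the numbers $n_j\le s$ of positive inputs in its blocks, and hence only on the integer $\sum_j(s+1)^jn_j$. This integer is an affine function of the inputs. Extend the dependence on it to the real line by linear interpolation, keeping it constant beyond the extreme values. Each node is now a univariate Lipschitz function of an affine form, that is, a single neuron with its own activation. Finally, if some leaf has $\|G\|_2>L:=\sqrt{d+1}+\sqrt{10s+2\log(1/\eta)}$, set $\widetilde Z:=0$.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Pairs $\{(x_i,y_i)\}_{i=1}^n$; template $\T$; parameters~\eqref{eqn:params}; a universal activation $\sigma'$.}
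\begin{enumerate}
\item Draw $T$ independent circuits from $\T$ and soften them to $\widetilde Z_1,\dots,\widetilde Z_T$. Set $H:=0$.
\item Repeat $R$ times: find the $t$ that maximizes $\sum_ie^{-\beta y_iH(x_i)}\,y_i\widetilde Z_t(x_i)$, and add $\widetilde Z_t$ to $H$.
\item Replace the activation of each neuron of $H/R$ by a sum of $\sigma'$-neurons in the same layer,\\ accurately enough that the resulting network $\widehat f$ is within $\beta/4$ of $H/R$ on $\X$.
\end{enumerate}
\KwOut{$\widehat f$.}
\caption{Boosting over random circuits}\label{alg:main}
\end{algorithm}

Step 2 of Algorithm~\ref{alg:main} is AdaBoost \citep{fs} with a fixed step size. When $\sigma$ is universal, we may take $\sigma'=\sigma$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be any activation and let $1\le k\le1/\gamma$. Algorithm~\ref{alg:main} runs in time
\[
\poly(n,d,\log(1/\delta))\cdot\exp\Big(\Ot\Big(\frac1{\gamma^2k}\Big)\Big)
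\]
and outputs an $m$-layer network $\widehat f$ with $\poly(d)\,e^{\Ot(k)}\log(n+1)$ neurons. It has the following guarantees.
\begin{enumerate}[(a)]
\item Margin: On any $\gamma$-separable data set, with probability at least $1-\delta$, the margin of $\widehat f$ is at least $e^{-\Ot(k)}/\poly(d)$.
\item Generalization: Given $n=e^{\Ot(k)}\poly(1/\epsilon,\log(1/\delta))$ independent examples from a $\gamma$-separable distribution, with probability at least $1-2\delta$, the classifier $\sign(\widehat f)$ has error at most $\epsilon$.
\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:main} for the proof. Taking $k$ to be $\gamma^{-\alpha}$ divided by a power of $\log(2/\gamma)$ gives the statement in the abstract. At one end, $k=1$, the margin is quasi-polynomial in $\gamma$ and the exponent is $\Ot(\gamma^{-2})$. BoostNet keeps a better margin, but with the exponent $\Ot(\gamma^{-2(m-1)})$. At the other end, $k=1/\gamma$, the exponent is $\Ot(1/\gamma)$ at every depth.

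\section{Hardness Results}

\subsection{Two-layer networks}

Let $N$ be a power of two and let $\mathcal R=\Z[X]/(X^N+1)$. In the Ring-LWE problem of \citet{lpr}, taken in its normal form, we are given pairs $(a_i,b_i)$ with $a_i$ uniform in $\mathcal R/q\mathcal R$. In the \emph{planted} case, $b_i=a_i\xi+e_i\bmod q$, where the secret $\xi$ and the errors $e_i$ are drawn independently from a distribution $\chi$ on $\mathcal R$. In the \emph{null} case, the $b_i$ are independent and uniform.

\begin{assumption}\label{ass:rlwe}
There are a prime $q$ with $N^4\le q\le\poly(N)$ and a distribution $\chi$ with coefficients bounded by $q/N^4$ such that, for every $\epsilon>0$, no randomized algorithm given $N$ pairs distinguishes the two cases with advantage $1/2$ in time $\exp(N^{1-\epsilon})$.
\end{assumption}

\noindent This is the exponential hardness of Ring-LWE with a polynomial ratio of modulus to noise. For the usual (truncated Gaussian) errors, the best attacks that we know of take time $2^{\Theta(N)}$.

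\begin{theorem}\label{thm:hard}
Let $\log^2N\le k\le N/\log^3N$, and let $q$ and $\chi$ obey the size bounds in Assumption~\ref{ass:rlwe}. There is a randomized reduction, running in time $e^{O(k)}$, from $O(\log N)$ Ring-LWE pairs to a data set of $e^{O(k)}$ points in dimension $N\log^{O(1)}N$, with the following properties.
\begin{enumerate}[(a)]
\item In the planted case, a single sine neuron has margin at least $\gamma=1/(\sqrt{Nk}\,\log^{O(1)}N)$.
\item In the null case, with probability $1-o(1)$, every two-layer network, of any width and with any activation, has margin less than $e^{-k}$.
\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:hard} for the proof. Up to logarithmic factors we have $N=1/(\gamma^2k)$, which is the exponent in Theorem~\ref{thm:main}.

Each data point in the reduction is a random signed sum of about $k$ linear equations modulo one. If the system is nearly solvable, then a sine neuron built from the solution can read the label. If it is far from solvable, then every Fourier mode is damped by $e^{-\Omega(k)}$. The difficulty is that the margin depends on the length of the equations. The Ring-LWE equations are dense, and using them directly would lose a polynomial factor in $N$. We replace them by one short equation for each gate of a fast multiplication circuit. A false solution may now cheat at some gates, and a single gate affects many outputs. However, a few false gates have a short description, so they cannot account for a random right-hand side.

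\begin{corollary}\label{cor:exponent}
Let $m=2$, $\alpha\in(0,1)$ and $\epsilon>0$, and suppose that Assumption~\ref{ass:rlwe} holds. In the lower bounds below, the output may be a two-layer network with any activation.
\begin{enumerate}[(a)]
\item For data that are $\gamma$-separable with $\sigma=\sin$, the margin $\exp(-\gamma^{-\alpha})/\poly(d)$ can be attained in time $\poly(n,d)\exp(\gamma^{-(2-\alpha+\epsilon)})$, but not in time $\poly(n,d)\exp(\gamma^{-(2-\alpha-\epsilon)})$.
\item Let $\sigma=\tanh$ and $B_1=B_2=B$, and consider data with $y_if(x_i)\ge1/2$ for some $f\in\nn_2$. Then part (a) holds with $B$ in place of $1/\gamma$.
\item For the ReLU and $\alpha<1/2$, the lower bound of part (a) holds with $2-3\alpha$ in place of $2-\alpha$.
\end{enumerate}
\end{corollary}
\noindent See Appendix~\ref{app:cor} for the proof.

\subsection{Deeper networks}

Fourier analysis does not control networks with three or more layers. For these we use an assumption in which the equations are sparse from the start. It is a continuous version of sparse LWE \citep{jls}, in a range of parameters that has been studied much less than Ring-LWE. Let $\theta$ be uniform in $[0,1)^N$. A \emph{sparse sample} is a pair $(a,b)$, where $a$ is uniform among the vectors of $\{-1,0,1\}^N$ with $k$ nonzero entries, and $b=\langle a,\theta\rangle+e\bmod1$ with $e$ uniform in $[-1/6,1/6]$.

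\begin{assumption}\label{ass:sparse}
For all constants $C,\epsilon>0$ and $\nu\in(0,1)$, with $k=\lceil N^\nu\rceil$, no randomized algorithm running in time $\exp(N^{1-\epsilon})$ distinguishes with advantage $1/2$ between $e^{Ck}$ sparse samples and samples in which $b$ is independent and uniform.
\end{assumption}

\begin{proposition}\label{prop:deep-hard}
Under Assumption~\ref{ass:sparse}, part (a) of Corollary~\ref{cor:exponent} holds for every $m\ge2$. The output may be an $m$-layer network with any fixed activation that has values in $[-1,1]$.
\end{proposition}
\noindent See Appendix~\ref{app:deep-hard} for the proof.

\section{Conclusion}

We have shown that a margin of about $e^{-k}$ can be reached in time about $\exp(1/(\gamma^2k))$ at every constant depth, and that under lattice-type assumptions no algorithm for general Lipschitz activations does substantially better. In the worst case, then, random initialization followed by training of the output layer is a nearly optimal way to use a larger network.

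Several questions remain. For the ReLU we have placed the exponent only between $2-3\alpha$ and $2-\alpha$. We do not know whether Ring-LWE alone gives the lower bound for three layers. Finally, our logarithmic factors grow with the depth, and we have treated only Euclidean inputs.

\begin{thebibliography}{99}
\small
\bibitem[Bartlett and Mendelson(2002)]{bm} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem[Beigel(1994)]{beigel} R.~Beigel. When do extra majority gates help? Polylog$(n)$ majority gates are equivalent to one. \emph{Computational Complexity}, 4, 1994.
\bibitem[Beskos et~al.(2006)]{bprf} A.~Beskos, O.~Papaspiliopoulos, G.~Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. Royal Statistical Society B}, 68, 2006.
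\bibitem[Brakerski and Vaikuntanathan(2011)]{bv} Z.~Brakerski and V.~Vaikuntanathan. Efficient fully homomorphic encryption from (standard) LWE. In \emph{FOCS}, 2011.
\bibitem[Cantor and Kaltofen(1991)]{ck} D.~Cantor and E.~Kaltofen. On fast multiplication of polynomials over arbitrary algebras. \emph{Acta Informatica}, 28, 1991.
\bibitem[Celentano et~al.(2021)]{cmm} M.~Celentano, T.~Misiakiewicz, and A.~Montanari. Minimum complexity interpolation in random features models. \emph{arXiv:2103.15996}, 2021.
\bibitem[Chandrasekaran et~al.(2025)]{ckls} G.~Chandrasekaran, A.~Klivans, L.~L. Lee, and K.~Stavropoulos. Learning neural networks with distribution shift: Efficiently certifiable guarantees. \emph{arXiv:2502.16021}, 2025.
\bibitem[Daniely and Vardi(2021)]{dv} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.
\bibitem[Diakonikolas et~al.(2019)]{dkm} I.~Diakonikolas, D.~Kane, and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{arXiv:1908.11335}, 2019.
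\bibitem[Freund and Schapire(1997)]{fs} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55, 1997.
\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
\bibitem[Goel et~al.(2016)]{gkkt} S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler. Reliably learning the ReLU in polynomial time. \emph{arXiv:1611.10258}, 2016.
\bibitem[Goel et~al.(2020)]{gkmr} S.~Goel, A.~Klivans, P.~Manurangsi, and D.~Reichman. Tight hardness results for training depth-2 ReLU networks. \emph{arXiv:2011.13550}, 2020.
\bibitem[Jain et~al.(2024)]{jls} A.~Jain, H.~Lin, and S.~Saha. A systematic study of sparse LWE. In \emph{CRYPTO}, 2024.
\bibitem[Klivans and Servedio(2006)]{ks} A.~Klivans and R.~Servedio. Toward attribute efficient learning of decision lists and parities. \emph{JMLR}, 7, 2006.
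\bibitem[Livni et~al.(2014)]{livni} R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational efficiency of training neural networks. \emph{arXiv:1410.1141}, 2014.
\bibitem[Lyubashevsky et~al.(2013)]{lpr} V.~Lyubashevsky, C.~Peikert, and O.~Regev. On ideal lattices and learning with errors over rings. \emph{JACM}, 60, 2013.
\bibitem[Rahimi and Recht(2008)]{rr} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In \emph{NIPS}, 2008.
\bibitem[Regev(2009)]{regev} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{JACM}, 56, 2009.
\bibitem[Servedio et~al.(2012)]{stt} R.~Servedio, L.-Y. Tan, and J.~Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In \emph{COLT}, 2012.
\bibitem[Shalev-Shwartz et~al.(2011a)]{sss} S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM J. Computing}, 40, 2011.
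\bibitem[Shalev-Shwartz et~al.(2011b)]{sst} S.~Shalev-Shwartz, O.~Shamir, and E.~Tromer. Using more data to speed-up training time. \emph{arXiv:1106.1216}, 2011.
\bibitem[Song et~al.(2021)]{szb} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.
\bibitem[Syed and Wang(2023)]{sw} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{ICML}, 2023.
\bibitem[Wang and Pilanci(2023)]{wp} Y.~Wang and M.~Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. \emph{arXiv:2311.10972}, 2023.
\bibitem[Zhang et~al.(2015a)]{zlj} Y.~Zhang, J.~D. Lee, and M.~I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{arXiv:1510.03528}, 2015.
\bibitem[Zhang et~al.(2015b)]{zlwj} Y.~Zhang, J.~D. Lee, M.~J. Wainwright, and M.~I. Jordan. Learning halfspaces and neural networks with random initialization. \emph{arXiv:1511.07948}, 2015.
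\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:rep}}\label{app:rep}

We prove by induction on $l\ge2$ that $\G_l$ has the following two properties. All templates in them have height $l-1$ and do not depend on $g$.
\begin{itemize}
\item[(M)] There is a constant $C\ge1$ such that, for every $J\ge0$, there are templates $\T_0,\dots,\T_J$ with $\cost(\T_j)=\Ot(4^j)$ for which every $g\in\G_l$ is within $C2^{-J}$ of $\sum_{j=0}^JC2^{-j}u_j$, for some $u_j\in\K(\T_j)$.
\item[(T)] For all $0\le\kappa\le J$, there are a template $\T$ of cost $\Ot(2^{2J-\kappa})$ and a number $1\le V\le\exp(\Ot(2^\kappa))$ for which every $g\in\G_l$ is within $2^{-J}$ of an element of $V\K(\T)$.
\end{itemize}
Each set $\K(\T)$ contains $1$ and is closed under $\aconv$. By~\eqref{eqn:recursion}, it is therefore enough to verify the properties of $\G_{l+1}$ for the functions $\sigma_l\circ g$ with $g\in\G_l$. We may also define a gate by a function that is not symmetric. Averaging it over permutations within blocks preserves its mean and keeps its values in $[-1,1]$.

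\subsection{The first hidden layer}

The Gaussian noise in $\langle G,\bar x\rangle$ has a variance that depends on $x$. The next lemma removes it by extrapolation.

\begin{lemma}\label{lem:leaf}
Let $\psi:\R\to[-1,1]$ have bandwidth $\Omega\ge1$, let $\lambda\ge1$ and let $1\le k\le\Omega$. There are a leaf $\T$ and a number $V\ge1$ such that $\psi\circ g$ is within $e^{-\lambda}$ of an element of $V\K(\T)$ for every $g\in\G_1$. We can arrange either of the following:
\[
\text{(a) } \cost(\T)=O(\Omega^2\lambda^2),\ V\le e^3;\qquad
\text{(b) } \cost(\T)=O(\Omega^2/k+\lambda),\ V\le e^{O(k+\lambda)}.
\]
\end{lemma}

\begin{proof}
Write $g(x)=\langle\theta,\bar x\rangle$ with $\|\theta\|_2\le1$, and fix $x$. For a standard Gaussian vector $G$, let $H(v):=\E\psi(\langle\theta+\sqrt vG,\bar x\rangle)$, so that $H(0)=\psi(g(x))$. By the heat equation, Bernstein's inequality and $\|\bar x\|_2^2\le2$, we have $|H^{(r)}(v)|\le\Omega^{2r}$ for $v\ge0$. Hence the Taylor polynomial of degree $D$ is within $k^{D+1}/(D+1)!$ of $H$ on $[0,k/\Omega^2]$.

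Let $0<\zeta\le1/2$. Let $v_0,\dots,v_D$ be the extremal points of the Chebyshev polynomial $T_D$, moved to the interval $[\zeta^2k/\Omega^2,k/\Omega^2]$. Let $c_i$ be the Lagrange weights for which $p(0)=\sum_ic_ip(v_i)$ whenever $\deg p\le D$. Their signs alternate, so
\[
V:=\sum_i|c_i|=T_D\Big(\frac{1+\zeta^2}{1-\zeta^2}\Big)\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^D\le e^{3\zeta D}.
\]
For $D=\lceil e^4(k+\lambda)\rceil$, it follows that
\[
\Big|H(0)-\sum_ic_iH(v_i)\Big|\le\frac{2e^{3D/2}k^{D+1}}{(D+1)!}\le 2e^{-3D/2}\le\frac{e^{-\lambda}}2 .
\]

Let the leaf have the functions $F_i(t):=\psi(\sqrt{v_i}\,t)$, which are $\sqrt k$-Lipschitz. Then $H(v_i)=\E F_i(\langle G',\bar x\rangle)$ for $G'\sim N(\theta/\sqrt{v_i},I)$. Under the law of $G'$, its density with respect to $N(0,I)$ has mean at most $e^{1/v_i}$. By Markov's inequality, the density exceeds $e^{1/v_i+t}$ with probability at most $e^{-t}$. Take $t=\lambda+\log(4V)$ and condition $G'$ on the complementary event, which does not depend on $x$. This changes $H(v_i)$ by at most $2e^{-t}$, and so changes $\sum_ic_iH(v_i)$ by at most $e^{-\lambda}/2$. The conditioned law has density at most $2e^{1/v_i+t}$. Thus a cost of $O(\Omega^2/(\zeta^2k)+D)$ suffices. For (a), take $k=1$ and $\zeta=1/D$. For (b), take $\zeta=1/2$ and use $k\le\Omega^2/k$.
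\end{proof}

Let $\phi_j$ be the approximation to $\sigma_1$ within $2^{-j}$ given by Lemma~\ref{lem:fourier}(a), and let $\phi_{-1}=0$. The function $\psi_j:=2^{j-2}(\phi_j-\phi_{j-1})$ has values in $[-1,1]$ and bandwidth $O(2^j)$, and $\phi_J=\sum_{j\le J}2^{2-j}\psi_j$. Applying Lemma~\ref{lem:leaf}(a) to each $\psi_j$ with $\lambda=J+1$ proves (M) for $\G_2$, with $C=4e^3$. Applying Lemma~\ref{lem:leaf}(b) to $\phi_{J+1}$ with $k=2^\kappa$ and $\lambda=J+1$ proves (T) for $\G_2$.

\subsection{The inductive step for (M)}

Assume (M) for $\G_l$ with constant $C$. Fix $J$, a function $g\in\G_l$ and a point $x$. For each $0\le i\le J$, apply (M) with $i$ in place of $J$, obtaining templates $\T_{i,j}$ and functions $u_{i,j}$ for $j\le i$. Take $M_{i,j}:=4^{i-j}(J+1)^2$ independent signs of mean $u_{i,j}(x)$, and call their average $S_{i,j}$. Define
\[
A_i:=\sum_{j\le i}C2^{-j}S_{i,j}.
\]
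Then $|\E A_i-g(x)|\le C2^{-i}$. The squared coefficients of the individual signs in $A_i$ sum to at most $C^24^{-i}/(J+1)$. By Hoeffding's inequality, $|A_i-g(x)|\le3C2^{-i}$ except with probability $2e^{-2(J+1)}\le4^{-J}$.

The $i$-th new template is the gate that reads the signs in $A_i$ and $A_{i-1}$ and computes
\[
F^{(i)}:=\clip\Big(\frac{2^i}{9C}\big(\sigma_l(A_i)-\sigma_l(A_{i-1})\big)\Big),
\]
with the convention $\sigma_l(A_{-1})=0$. It has at most $2J+1$ blocks, and each block costs $\Ot(4^{i-j}\cdot4^j)=\Ot(4^i)$. Clipping occurs with probability at most $2\cdot4^{-J}$, and never when $i=0$. Hence $9C2^{-i}\E F^{(i)}$ differs from $\E\sigma_l(A_i)-\E\sigma_l(A_{i-1})$ by at most $4\cdot4^{-J}$ for $i\ge1$. The sum telescopes, and
\[
\Big|\sum_{i=0}^J9C2^{-i}\,\E F^{(i)}-\sigma_l(g(x))\Big|\le3C2^{-J}+(4J+2)4^{-J}\le9C2^{-J}.
\]
This proves (M) for $\G_{l+1}$ with constant $9C$.

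\subsection{The inductive step for (T)}

Assume (M) and (T) for $\G_l$, and let $g\in\G_l$. It is enough to reach the error $O(2^{-J})$, since $J$ can then be increased by a constant. Put $j_0:=J-\kappa$.

Property (M) with parameter $j_0$ gives a function $p_{j_0}=\sum_{j\le j_0}C2^{-j}u_j$ within $C2^{-j_0}$ of $g$. For $j_0<j\le J$, property (T) with $(j,j-j_0)$ in place of $(J,\kappa)$ gives a function $p_j=V_ju_j$ within $2^{-j}$ of $g$. Each $u_j$ belongs to $\K(\T_j)$ for a template $\T_j$, and these $J+1$ templates will be the blocks of the new gate. Define
\[
\Delta_j:=C2^{-j}u_j\quad(j\le j_0),\qquad\Delta_j:=p_j-p_{j-1}\quad(j>j_0).
\]
Then $|\Delta_j|\le3C2^{-j}$, and $\sum_j\Delta_j=p_J$ is within $C2^{-J}$ of $g$.

Fix $x$. In the definition of $\Delta_j(x)$, replace each $u_{j'}(x)$ by a random sign with that mean. The result is an unbiased observation of $\Delta_j(x)$. We take $6\mu_j$ independent observations for each $j$, as in the following table. Here $\lambda$ is an integer that is a large constant multiple of $J+1$.
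\begin{center}
\begin{tabular}{c|ccc}
 & cost of one observation & bound $U_j$ on its size & $\mu_j$\\\hline
$j\le j_0$ & $\Ot(4^j)$ & $C2^{-j}$ & $\lambda\,2^{J+j_0-2j}$\\
$j>j_0$ & $\Ot(2^{j+j_0})$ & $\exp(\Ot(2^{j-j_0}))$ & $\lambda\,2^{J-j}$
\end{tabular}
\end{center}
In both rows the total cost is $\Ot(2^{J+j_0})=\Ot(2^{2J-\kappa})$, as required.

Let $\sum_{|r|\le R}c_re^{\im\omega_rt}$, with $\omega_r=\pi r/2=O(2^J)$, be the approximation to $\sigma_l^\circ$ within $2^{-J}$ from Lemma~\ref{lem:fourier}(b). Let $Y_j(\omega)$ be the estimator of Lemma~\ref{lem:poisson} built from the observations of $\Delta_j(x)$, and set
\[
Y:=\operatorname{Re}\sum_{|r|\le R}c_r\prod_{j=0}^JY_j(\omega_r).
\]
This is a fixed function of the signs. It does not depend on $g$ or $x$.

We first compute its mean. In both rows $\mu_j\ge\lambda2^{J-j}\ge|\omega_r\Delta_j(x)|$, so $\E Y_j(\omega_r)$ differs from $e^{\im\omega_r\Delta_j(x)}$ by at most $e^{-\lambda}$. The levels are independent, and therefore
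\[
\Big|\E Y-\sum_rc_re^{\im\omega_rp_J(x)}\Big|\le2(2R+1)\big((1+e^{-\lambda})^{J+1}-1\big)\le2^{-J}.
\]
Since $\sigma_l^\circ$ is $1$-Lipschitz and $|g(x)|\le1$, we get $|\E Y-\sigma_l(g(x))|\le(C+2)2^{-J}$.

We next bound its size. Lemma~\ref{lem:poisson} gives
\begin{align*}
\log|Y_j(\omega_r)|&\le3\omega_r^2U_j^2/\mu_j=O(2^{J-j_0})&&(j\le j_0),\\
\log|Y_j(\omega_r)|&\le3\mu_j\log(1+\omega_r^2U_j^2)=\Ot(2^{J-j}\cdot2^{j-j_0})&&(j>j_0).
\end{align*}
Both bounds are $\Ot(2^\kappa)$. Thus $|Y|\le V$ for some $1\le V\le\exp(\Ot(2^\kappa))$, and the gate $F:=Y/V$ proves (T) for $\G_{l+1}$.

This completes the induction. Every gate above has $O(J+1)$ blocks and is given by an explicit formula. A gate of cost $s$ has fewer than $s$ inputs, so its symmetrization can be tabulated by enumerating at most $2^s$ sign patterns. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of part (a)}

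Let $g\in\G_m$ satisfy $y_ig(x_i)\ge\gamma$ for all $i$. By Proposition~\ref{prop:rep}, some $u\in\K(\T)$ has $y_iu(x_i)\ge3\gamma/(4V)=6\beta$. Let $Q$ be the law from Lemma~\ref{lem:realize}, and let $\rho=dQ/dP\le e^{5s}$.

A circuit has at most $s$ leaves. For fixed $x$, the $Q$-probability that some leaf has $|F-\tau|<\eta$ is at most $s\eta$. By Gaussian concentration, a given leaf has $\|G\|_2>L$ with $P$-probability at most $\eta e^{-5s}$, so the $Q$-probability that some leaf does is at most $s\eta$. Outside these two events, $\widetilde Z(x)=Z(x)$. Consequently $|\E_Q\widetilde Z(x)-u(x)|\le3s\eta=\beta$.

Let $\rho_t$ be the value of $\rho$ at the $t$-th draw. By Hoeffding's inequality and the choice of $T$, with probability at least $1-\delta$,
\[
\frac1T\sum_t\rho_t\le2\qquad\text{and}\qquad\frac1T\sum_t\rho_t\,y_i\widetilde Z_t(x_i)\ge4\beta\quad\text{for all }i.
\]
On this event, for every probability distribution on the data, some $\widetilde Z_t$ has correlation at least $2\beta$ with the labels. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, each round of step 2 multiplies $\sum_ie^{-\beta y_iH(x_i)}$ by at most $1-\beta^2$. After $R$ rounds,
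\[
\frac{y_iH(x_i)}R\ge\beta-\frac{\log n}{\beta R}\ge\frac\beta2\quad\text{for all }i.
\]

It remains to carry out step 3. The function $H/R$ is an average of softened circuits of height $m-1$. It is thus an $m$-layer network whose neurons have their own activations, all with values in $[-1,1]$. Each gate has $O(J)$ blocks. Hence there is a number $S=\poly(d,V/\gamma,(s+1)^{J})$ that bounds $1/\beta$, the norms of all incoming weights and biases, and the Lipschitz constants of all activations. An error grows by a factor of at most $S^2$ in each layer. It therefore suffices to approximate each activation on $[-2S,2S]$ to accuracy $S^{-O(1)}$. After rescaling, universality provides such an approximation with $S^{O(1)}$ terms and coefficients of size $S^{O(1)}$. The new neurons lie in the same layer, and their coefficients are absorbed into the weights of the next one.

So $\widehat f$ has $m$ layers, at most $RS^{O(1)}$ neurons and norm bounds $S^{O(1)}$, and it satisfies $y_i\widehat f(x_i)\ge\beta/4$. Its margin is at least $S^{-O(1)}$. Given the template, the running time is $\poly(n,d,\log(1/\delta),e^s,S)$. The claims follow from $s=\Ot(1/(\gamma^2k))$, $\log V=\Ot(k)$ and $k\le1/(\gamma^2k)$.

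\subsection{Proof of part (b)}

The functions $\widetilde Z_1,\dots,\widetilde Z_T$ are independent of the sample, and their convex hull has Rademacher complexity $O(\sqrt{\log T/n})$. We apply the Rademacher generalization bound \citep{bm} to the ramp loss that falls from $1$ at $\beta/4$ to $0$ at $\beta/2$. By part (a), the empirical loss of $H/R$ is zero. Hence, with probability at least $1-2\delta$,
\[
\Pr\big[yH(x)/R\le\beta/4\big]=O\Big(\frac1\beta\sqrt{\frac{\log T}n}+\sqrt{\frac{\log(2/\delta)}n}\Big).
\]
Since $\log T=\poly(1/\gamma)+\log\log((2n+2)/\delta)$, the right-hand side is at most $\epsilon$ for the stated $n$. Finally, $\widehat f$ is within $\beta/4$ of $H/R$ on $\X$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

In this and the next appendix, $\Ot$ hides a power of $\log N$, and $N$ is large. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\Z$, and $\mathrm e(t):=e^{2\pi\im t}$. We use $\ell=\lceil C_0\log N\rceil$ pairs, where the constant $C_0$ is chosen below. Let $M=\ell N$, and list the coefficients of $b_1,\dots,b_\ell$ as $b^1,\dots,b^M\in\Z_q$.

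\subsection{A sparse system of equations}

Let $\mathcal P$ be the shortest initial segment of the primes whose product $\bar q$ is at least $q$. By Chebyshev's estimate, its largest element is $p^*=O(\log N)$, so $\bar q\le\poly(N)$. By the Chinese remainder theorem, the sums $\sum_{p\in\mathcal P}z_p/p$ with $z_p\in\Z_p$ run through all multiples of $1/\bar q$ modulo one. We can thus choose $a_i^{(p)}\in\mathcal R/p\mathcal R$ so that each coefficient of $\sum_pa_i^{(p)}/p-a_i/q$ is within $1/q$ of an integer. In the planted case, multiplying by $\xi$ shows that
\begin{align}\label{eqn:switch}
\text{each coefficient of }\ \sum_{p}\frac{a_i^{(p)}\xi}p-\frac{b_i}q\ \text{ is within }N^{-3}+N^{-4}\le2N^{-3}\text{ of an integer.}
\end{align}

\citet{ck} give a bilinear algorithm that multiplies polynomials of degree less than $N$ over any ring in $O(N\log N\log\log N)$ operations. Fixing one factor makes it a linear circuit. So for each $p$ we can construct, in polynomial time, a circuit over $\Z_p$ with $\Ot(N)$ gates for the map $\xi\mapsto(a_1^{(p)}\xi,\dots,a_\ell^{(p)}\xi)$. Its gates have the form $z_v=\lambda'z_{v'}+\lambda''z_{v''}$ with $0\le\lambda',\lambda''<p$. After inserting copy gates, each wire feeds at most two gates or outputs. Let $o(p,j)$ be the $j$-th output wire of the circuit for $p$, and let $D=\Ot(N)$ be the number of wires in all the circuits together.

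Introduce a real unknown $\theta_v$ for each wire, and the following equations modulo one:
\begin{align*}
p\,\theta_v&=0&&\text{for each wire $v$ of the circuit for $p$},\\
\theta_v-\lambda'\theta_{v'}-\lambda''\theta_{v''}&=0&&\text{for each gate},\\
\textstyle\sum_p\theta_{o(p,j)}&=b^j/q&&\text{for each output }j\le M.
\end{align*}
Write this system as $A\theta=t$, where $A$ is an integer matrix with $E$ rows and $N\le E=\Ot(N)$. All rows and columns of $A$ have $\ell_1$-norm $O(\log N)$, so its operator norm satisfies $\|A\|=O(\log N)$.

In the planted case, run the circuits on $\xi$, and let $\theta^*_v\in[0,1)$ be the value of wire $v$ divided by its prime. By~\eqref{eqn:switch},
\begin{align}\label{eqn:planted}
\|(A\theta^*-t)_j\|_{\mathbb T}\le2N^{-3}\quad\text{for every row }j.
\end{align}
In the null case, the system is far from solvable, even after its right-hand side is rescaled.

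\begin{lemma}\label{lem:far}
Let $\varrho:=1/(8p^*)$ and let $C_0$ be large. In the null case, with probability $1-o(1)$, for every $h\in\{1,\dots,q-1\}$ and every $\theta\in\R^D$, more than $N$ rows $j$ satisfy $\|(A\theta-ht)_j\|_{\mathbb T}>\varrho$.
\end{lemma}

\begin{proof}
Fix the $a_i$, and with them the circuits. Suppose that for some $h$ and $\theta$, at most $N$ equations are violated by more than $\varrho$. Call a gate or an output \emph{bad} if its own equation, or the equation of one of its wires, is among them. A wire belongs to at most three gates or outputs, so at most $3N$ are bad.

Round each $\theta_v$ to the nearest $z_v/p$ with $z_v\in\Z_p$. If the equation of wire $v$ holds to within $\varrho$, then the rounding error is at most $\varrho/p$. At a good gate we therefore have
\[
\|(z_v-\lambda'z_{v'}-\lambda''z_{v''})/p\|_{\mathbb T}\le3\varrho<1/p,
\]
so $z$ obeys that gate exactly. At a good output we have
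\begin{align}\label{eqn:output}
\Big\|\sum_pz_{o(p,j)}/p-hb^j/q\Big\|_{\mathbb T}\le\varrho\Big(1+\sum_p1/p\Big)\le1/8 .
\end{align}

The vector $z$ is determined by its values on the input wires, together with the list of bad gates and their values. The number of choices for these, for the bad outputs and for $h$ is at most
\[
\bar q^{\,N}(Dp^*+1)^{3N}(M+1)^{3N}q\le N^{C_1N}.
\]
Here $C_1$ does not depend on $C_0$, because $D,M\le N^2$ for large $N$. Fix one choice. Since $q$ is prime, the values $hb^j$ are independent and uniform in $\Z_q$. Each condition~\eqref{eqn:output} holds with probability at most $1/4+1/q\le1/2$. The total failure probability is thus at most $N^{C_1N}2^{-(M-3N)}$, which is $o(1)$ when $C_0$ is large.
\end{proof}

\subsection{The data set}

Let $\mu:=k/(\varrho^2N)\le1/2$ and $K:=2\mu E=\Ot(k)$. Draw $c\in\{-1,0,1\}^E$ with independent entries, each equal to $1$ and to $-1$ with probability $\mu/2$, and condition on $\|c\|_1\le K$. By the Chernoff bound, the excluded event has probability at most $e^{-\mu E/3}\le e^{-8k}$. Draw an independent uniform label $y\in\{-1,1\}$, and set
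\[
x_0:=\Big(\frac{y\lfloor q/4\rfloor}q-\langle c,t\rangle\Big)\bmod1,\qquad
x:=\frac{(x_0,\,A^\top c)}{r},\qquad r:=1+\|A\|\sqrt K .
\]
Then $x$ lies in the unit ball of dimension $d=D+1$, and $x_0$ is a multiple of $1/q$. The data set consists of $n=\lceil e^{7k}\rceil$ independent draws of $(x,y)$.

\subsection{Proof of part (a)}

Let $w^*:=r(1,\theta^*)$, so that $\|w^*\|_2\le r\sqrt{D+1}=\Ot(\sqrt{Nk})$. Modulo one, $\langle w^*,x\rangle$ equals $y\lfloor q/4\rfloor/q+\langle c,A\theta^*-t\rangle$. By~\eqref{eqn:planted}, every data point satisfies
\begin{align}\label{eqn:phase}
\|\langle w^*,x\rangle-y/4\|_{\mathbb T}\le1/q+2KN^{-3}\le1/6 .
\end{align}
Hence $y\sin(2\pi\langle w^*,x\rangle)\ge1/2$. This proves (a), with $B_1=2\pi r\sqrt{D+1}$ and $B_2=1$.

\subsection{Proof of part (b)}

Assume the conclusion of Lemma~\ref{lem:far}. We first bound $\E[y\,\mathrm e(\langle w,x\rangle)]$ for an arbitrary vector $w=r(\theta_0,\theta)$, ignoring the conditioning on $c$. On multiples of $1/q$ in $[0,1)$, expand $\mathrm e(\theta_0x_0)=\sum_{h=0}^{q-1}\phi_h\,\mathrm e(hx_0)$. By Parseval's identity, $\sum_h|\phi_h|\le\sqrt q$. Since $y$ and $c$ are independent,
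\[
\E[y\,\mathrm e(\langle w,x\rangle)]=\sum_{h=0}^{q-1}\phi_h\;\E\Big[y\,\mathrm e\Big(\frac{hy\lfloor q/4\rfloor}q\Big)\Big]\prod_{j=1}^E\Big(1-\mu+\mu\cos\big(2\pi(A\theta-ht)_j\big)\Big).
\]
The term $h=0$ vanishes. For $h\ne0$, all factors of the product lie in $[0,1]$. Because $1-\cos2\pi z\ge8\|z\|_{\mathbb T}^2$, more than $N$ of them are at most $1-8\mu\varrho^2$, so the product is at most $e^{-8k}$. Restoring the conditioning, we find
\[
|\E[y\,\mathrm e(\langle w,x\rangle)]|\le(\sqrt q+2)e^{-8k}\le e^{-7k}\quad\text{for all }w\in\R^d .
\]

Let $\mathcal F$ be the class of functions $\psi(\langle w,x\rangle+b)$ with $\|w\|_2+|b|\le1$ and with $\psi:[-1,1]\to[-1,1]$ any $1$-Lipschitz function. By Lemma~\ref{lem:fourier}(b), $|\E[yf(x)]|\le3e^{-7k}$ for all $f\in\mathcal F$. For $\eta=e^{-2k}$, the class $\mathcal F$ has an $\eta$-net of size $\exp(O(1/\eta+d\log(1/\eta)))=\exp(O(e^{2k}))$. Since $n\eta^2\ge e^{3k}$, Hoeffding's inequality and a union bound give, with probability $1-o(1)$,
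\[
\sup_{f\in\mathcal F}\Big|\frac1n\sum_iy_if(x_i)\Big|\le3e^{-7k}+3\eta<e^{-k}.
\]
By~\eqref{eqn:recursion}, every normalized two-layer network lies in $\aconv\mathcal F$. Its margin is at most its average correlation with the labels, which is less than $e^{-k}$. \qed

\section{Proof of Corollary~\ref{cor:exponent}}\label{app:cor}

\paragraph{Part (a).}
The upper bound is Theorem~\ref{thm:main}. Suppose that the faster algorithm exists. Choose $\alpha<\alpha'<\min\{1,\alpha+\epsilon\}$, and apply Theorem~\ref{thm:hard} with $k=\lceil N^{\alpha'/(2-\alpha')}\rceil$. Then $1/\gamma=\Ot(N^{1/(2-\alpha')})$, so the promised margin $\exp(-\gamma^{-\alpha})/\poly(d)$ exceeds $e^{-k}$. Both $k$ and $\gamma^{-(2-\alpha-\epsilon)}$ are at most $N^{1-\Omega(1)}$. Run the algorithm for its allotted time, and answer ``planted'' if it returns a network with margin at least $e^{-k}$. After a constant number of repetitions, this contradicts Assumption~\ref{ass:rlwe}.

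\paragraph{Part (b).}
The data are $\gamma$-separable with $\gamma=1/(2B^2)$, and we may assume $B\ge2$. Truncating the identity
\[
\tanh t=\int_0^\infty\frac{\sin\omega t}{\sinh(\pi\omega/2)}\,d\omega
\]
at $\omega=O(\log B)$ shows that $\tanh(Bt)/B$ is within $\gamma/8$ of a function with values in $[-1,1]$ and bandwidth $O(B\log B)$. For $k\le B$, Lemma~\ref{lem:leaf}(b) then gives a leaf of cost $O(B^2\log^2B/k)$, with $V=e^{O(k+\log B)}$, that represents $\G_2$ to within $\gamma/4$. Using this leaf in Appendix~\ref{app:main}, with $k$ a small constant multiple of $B^\alpha$, proves the upper bound.

For the lower bound, let $z=\langle w^*,x\rangle$ in the planted case. We have $|z|\le1+\|A^\top c\|_1\le I$ for an integer $I=\Ot(k)$. Consider
\[
f(x):=-1+\sum_{j=-2I}^{2I}(-1)^j\big(1+\tanh(20(z-j/2))\big).
\]
With $\sign$ in place of $\tanh$, this equals $y$, by~\eqref{eqn:phase}. Since $z$ is at distance at least $1/12$ from every half-integer, using $\tanh$ changes the value by at most $4\sum_{j\ge0}e^{-40(1/12+j/2)}<1/2$. Both layers have norm at most $B=\Ot(\sqrt{Nk})$, and the argument for part (a) applies.

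\paragraph{Part (c).}
Apply to $z$ the triangular wave of period one that equals $\pm1$ at $\pm1/4$. By~\eqref{eqn:phase}, the result $f$ satisfies $yf(x)\ge1/3$. On $[-I,I]$ the wave is a combination of $O(I)$ ReLUs with bounded coefficients. So $B_1=\Ot(\sqrt{Nk})$ and $B_2=\Ot(k)$, which gives $1/\gamma=\Ot(\sqrt{Nk^3})$. Now argue as in part (a), with $k=\lceil N^{\alpha'/(2-3\alpha')}\rceil$ and $\alpha<\alpha'<\min\{1/2,\alpha+\epsilon/3\}$. \qed

\section{Proof of Proposition~\ref{prop:deep-hard}}\label{app:deep-hard}

Take $n=\lceil e^{(2m+1)k}\rceil$ samples $(a,b)$. For each of them, draw a uniform label $y$, and let
\[
x:=\big((y/4-b)\bmod1,\ a\big)/\sqrt{k+1}.
\]
For sparse samples, the vector $w=2\pi\sqrt{k+1}\,(1,\theta)$ has norm $O(\sqrt{Nk})$ and satisfies $y\sin\langle w,x\rangle\ge1/2$. Passing this value through $m-2$ further sine neurons of weight one gives an $m$-layer network with margin $\gamma=\Omega(1/\sqrt{Nk})$.

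If $b$ is uniform, then the labels are independent of the points. Suppose that an $m$-layer network $f$ with $|\sigma|\le1$ has margin at least $e^{-k}$. Since $|f|\le B_m$, we have $W_{m-1}\le e^k$. So $f/B_m$ belongs to the class with bounds $(e^k,\dots,e^k,1)$, and its average correlation with the labels is at least $e^{-k}$. By the contraction inequality applied in each layer \citep{bm}, that class has Rademacher complexity $O(e^{(m-1)k}/\sqrt n)=O(e^{-3k/2})$. By Markov's inequality, such an $f$ exists with probability $O(e^{-k/2})$.

We have obtained both conclusions of Theorem~\ref{thm:hard} at depth $m$. The proof of Corollary~\ref{cor:exponent}(a) now applies, with Assumption~\ref{ass:sparse} in place of Assumption~\ref{ass:rlwe}. \qed

\end{document}
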